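\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\kT}{\kappa_{\mathrm{T}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Limits on the Almost Sure Rates of\\
Two Time-Scale Stochastic Approximation:\\ A Minimax Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost sure rates for two time-scale stochastic approximation (TTSSA) with
biased measurements and growing variances were obtained in \cite{V26}.
In this paper, we determine the best possible exponents of both the slow
and the fast error under the same assumptions. We do so for arbitrary
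algorithms, and also for TTSSA with arbitrary step sizes.
The main result is that poor measurements of the \emph{slow} equation limit
how closely any convergent algorithm can track the solution of the
\emph{fast} equation.

For example, suppose that the fast measurement is unbiased with bounded
variance, while the slow one has bias $O(t^{-\gamma})$ and variance
$O(t^{2\nu})$. The optimal exponent of the squared slow error is then
$p=\min\{2\gamma,1-2\nu\}$, and that of the squared fast error is $(2+p)/3$.
The latter becomes $\min\{1,s(2+p)/(2s+1)\}$ when the fast equilibrium has
H\"older smoothness $s$. These rates are sharp up to logarithmic factors.
By contrast, the time average of the squared fast error can be given the
exponent $1$, so that a guarantee at every time has a polynomial cost, even
with Gaussian noise. For TTSSA itself the optimal fast exponent is
$\min\{1-2\nu,(1+p)/2\}$.
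\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

We wish to solve $f(\theta,\phi)=0$, $g(\theta,\phi)=0$, where $\theta$ and
$f$ take values in $\R^d$, and $\phi$ and $g$ in $\R^l$. For each $\theta$,
the second (fast) equation has a unique solution $\phi=\lambda(\theta)$. The
solution of the pair is $(\theta^*,\lambda(\theta^*))$.

At each time $t=1,2,\ldots$, an \textbf{algorithm} selects a point
$(\theta_t,\phi_t)$ as a measurable function of the earlier measurements and
of an independent random seed. It then receives
\begin{equation}\label{eq:meas}
y_{t+1}=f(\theta_t,\phi_t)+x_t+\xi_{t+1},\qquad
z_{t+1}=g(\theta_t,\phi_t)+w_t+\zeta_{t+1}.
\end{equation}
Let $\F_t$ be generated by the seed and the measurements with index at most
$t$, and write $E_t=E(\cdot\mid\F_t)$. The biases $x_t,w_t$ are
$\F_t$-measurable, and $E_t\xi_{t+1}=0$, $E_t\zeta_{t+1}=0$. The
\textbf{TTSSA} algorithm of \cite{Borkar97} is the special case
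\begin{equation}\label{eq:ttssa}
\theta_{t+1}=\theta_t+\alpha_t y_{t+1},\qquad
\phi_{t+1}=\phi_t+\beta_t z_{t+1}.
\end{equation}
We allow the step sizes $\alpha_t,\beta_t\ge0$ to depend on the past.

The \textbf{slow error} is $\theta_t-\theta^*$, and the \textbf{fast error} is
\[
e_t:=\phi_t-\lambda(\theta_t).
\]
As in TTSSA, both errors are evaluated at the points where the measurements
are taken. We ask how quickly they can tend to zero almost surely.

\subsection{Overview of the Obstruction}

Suppose the biases are of orders $t^{-\gamma_S}$ and $t^{-\gamma_F}$, and the
variances are of orders $t^{2\nu_S}$ and $t^{2\nu_F}$, where $S$ and $F$ stand
for slow and fast. Vidyasagar \cite[Theorem 6]{V26} bounds both squared errors
of TTSSA by $o(t^{-\eta})$ for
\begin{equation}\label{eq:old}
\eta<\min\{\gamma_S,\ \gamma_F,\ 1-2\nu_S,\ 1-2\nu_F\}.
\end{equation}
He also proves that $\sum_t\beta_t|e_t|^2<\infty$, and reads this as a sign
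that the fast error decays more quickly than the slow one. How much more
quickly can it decay?

One might expect the answer to depend only on the fast measurements, since
$\lambda(\theta)$ can be computed from them alone. The following heuristic
suggests otherwise. Take unbiased fast measurements with bounded variance and
a Lipschitz map $\lambda$, and suppose that $|e_t|$ must stay below $r$. Each
time $\theta$ advances a distance $r$ into new territory, about $r^{-2}$
measurements are needed to locate $\lambda$ again. Thus $t$ measurements
permit a journey of length $tr^3$. If $\theta^*$ is still uncertain by
$t^{-p/2}$ at time $t$, a journey of that length remains to be made. This
forces $r^2\gtrsim t^{-(2+p)/3}$.

An algorithm need not follow a single path, however. It can jump, explore in
advance, and keep many places under observation at once. We prove that none
of this helps, already when $d=l=1$.

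\subsection{Literature Review}

The stability assumptions in \cite{V26} come from \cite{SK84}, and the error
model comes from \cite{KV24}. Most other work on nonlinear TTSSA assumes
unbiased errors whose variance does not grow with $t$. The mean-square rate
$t^{-2/3}$ of \cite{Doan23} was improved to the order of the fast step size in
\cite{Chandak25}. Almost sure rates for a projected version with Markov noise
are given in \cite{SBM26}. The examples in \cite{HLZ24,SA26,LBG26} show that a
nonsmooth $f$ can transfer the fast fluctuations to the slow error. These are
mean-square lower bounds for the recursion \eqref{eq:ttssa}. Our obstruction
acts in the opposite direction and applies to all algorithms.

On a single time scale, \cite{LLZ26} uses rare large errors to show that its
bounds on exits from a shrinking tube are sharp. Almost sure lower bounds for
stochastic gradient descent with predictable step sizes are proved in
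\cite{OPW26}. Theorem \ref{thm:4} below is close in spirit to these results.
Theorem \ref{thm:1} does not rely on heavy tails.

The exponent $2s/(2s+1)$, which we obtain as a limiting case, is familiar from
nonparametric regression \cite{Stone82} and from the tracking of a signal
\cite{CKL97}; see \cite{Kho26} for a recent lower bound for drifting fixed
points. In tracking problems the motion of the target is imposed from outside.
Here the algorithm chooses the motion, and the difficulty is to show that it
cannot avoid moving. Gradual enlargement of an explored region also underlies
safe exploration \cite{Sui15}.

We borrow several tools: random series over all scales for lower bounds
\cite{AGK00}, the regularized distance \cite{Lieb85}, the median of means
\cite{NY83}, predictor--corrector continuation \cite{AG90}, and the subtraction
of averaged noise \cite{Chandak25}.

\section{Overview of the Paper}

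\subsection{Contributions of the Paper}

\begin{itemize}
\item We construct a random scalar problem on which, whatever the algorithm,
almost every run that tracks $\lambda$ too closely fails to converge
(Theorem \ref{thm:1}). We know of no earlier lower bound of this kind.
\item We give an algorithm that matches this bound up to logarithmic factors,
in all dimensions and for every degree of smoothness of $\lambda$. A variant
shows that the obstruction disappears for time averages (Theorem \ref{thm:2}).
\item We bound both errors of TTSSA for well separated step sizes, a problem
raised at the end of \cite{V26}. The bias exponents in \eqref{eq:old} are
doubled, and the slow iterate can converge even when the fast one is unbounded
(Theorem \ref{thm:3}).
\item We show that the fast exponent so obtained is exact for each separation,
and that no step size rule improves on its maximum (Theorem \ref{thm:4}).
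\end{itemize}
The table lists exponents of the squared errors when the fast measurement is
unbiased with bounded variance. The last three columns are optimal under the
assumptions of \cite{V26}.
\begin{center}
\begin{tabular}{l|c|c|c|c}
Slow measurement & \cite{V26} & Slow & Fast, TTSSA & Fast, any algorithm\\ \hline
$\gamma_S=1/4$, $\nu_S=0$ & $1/4$ & $1/2$ & $3/4$ & $5/6$\\
unbiased, $\nu_S=3/8$ & $1/4$ & $1/4$ & $1/4$ & $3/4$\\
$\gamma_S\downarrow0$, $\nu_S=0$ & $0$ & $0$ & $1/2$ & $2/3$\\
unbiased, $\nu_S=0$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}

\subsection{Organization of the Paper}

Section \ref{sec:prelim} states the assumptions on the system and proves four
lemmas. Section \ref{sec:main} states the assumptions on the errors and the
theorems, and then gives the proofs. The four proofs can be read independently,
and none of them relies on a result of \cite{V26}.

\section{Preliminaries}\label{sec:prelim}

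We write $|\cdot|$ for the Euclidean norm, and also for the length of a subset
of $\R$. The positive constants $c,C$ may depend on the problem and may change
from line to line. The symbols $O$, $o$ and $\Theta$ refer to individual sample
paths, so their constants may be random. The symbol $\Ot$ allows in addition a
fixed power of $\log t$.

\subsection{Convergence Theorems for Stochastic Processes}

We use two standard facts.
\begin{itemize}
\item \emph{Robbins--Siegmund theorem} \cite{RS71}, in a special case. If
$Y_t,G_t\ge0$ are adapted and $E_tY_{t+1}\le Y_t+G_t$, then $Y_t$ has a finite
limit almost surely on the event $\sum_tG_t<\infty$.
\item \emph{Conditional Borel--Cantelli lemma} \cite[Section 12.15]{Wil91}. If
$A_t\in\F_{t+1}$, then almost surely $A_t$ occurs infinitely often if and only
if $\sum_tP(A_t\mid\F_t)=\infty$.
\end{itemize}
We also need a familiar comparison for deterministic sequences.

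\begin{lemma}\label{lem:comp}
Let $\rho_t\to0$ and $t\rho_t\to\infty$, let $\mu_t>0$ be nondecreasing, and let
$b\in\R$. If $a_t\ge0$ and
$a_{t+1}\le(1-c\rho_t)a_t+C\rho_tt^{-b}\mu_t$ for large $t$, then
$a_t=O(t^{-b}\mu_t)$.
\end{lemma}

\begin{proof}
Since $(1+1/t)^b=1+o(\rho_t)$, the sequence $a_t'=t^ba_t/\mu_t$ eventually
satisfies $a'_{t+1}\le(1-c\rho_t/2)a'_t+2C\rho_t$. Hence it is bounded.
\end{proof}

\subsection{Assumptions on the Singularly Perturbed System}

The following are the assumptions of \cite{V26}, except that the solution,
being unknown to the algorithm, is not placed at the origin.
\begin{enumerate}
\item[(A)] The maps $f$, $g$ and $\lambda$ are globally Lipschitz,
$g(\theta,\lambda(\theta))=0$ for all $\theta$, and
$f(\theta^*,\lambda(\theta^*))=0$.
\item[(VS)] There is a function $V_S$ with globally Lipschitz gradient such that
\[
c|\theta-\theta^*|^2\le V_S(\theta)\le C|\theta-\theta^*|^2,\qquad
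\langle\nabla V_S(\theta),f(\theta,\lambda(\theta))\rangle\le-c|\theta-\theta^*|^2 .
\]
\item[(VF)] There is a function $V_F(\theta,\phi)$ with globally Lipschitz
gradient such that, with $e=\phi-\lambda(\theta)$,
\[
c|e|^2\le V_F(\theta,\phi)\le C|e|^2,\qquad
\langle\nabla_\phi V_F(\theta,\phi),g(\theta,\phi)\rangle\le-c|e|^2 .
\]
\end{enumerate}
The gradients vanish where the functions vanish, as required in \cite{V26},
because those points are minima. To study the effect of smoothness, we fix a
real number $s\ge1$, put $m=\lceil s\rceil$, and add:
\begin{enumerate}
\item[(H$_s$)] Near $\theta^*$, the map $\lambda$ has $m-1$ continuous
derivatives, and those of order $m-1$ are H\"older continuous with exponent
$s-m+1$.
\end{enumerate}
Note that (H$_1$) already follows from (A).

\subsection{Properties of the Lyapunov Functions}

\begin{lemma}\label{lem:W}
The functions $W_S=\sqrt{V_S}$ and $W_F=\sqrt{V_F}$ are globally Lipschitz.
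There are $c,h_0>0$ such that, for $0\le h\le h_0$ and all $\theta,\phi$,
\begin{align*}
W_S\big(\theta+hf(\theta,\lambda(\theta))\big)&\le(1-ch)W_S(\theta),\\
W_F\big(\theta,\phi+hg(\theta,\phi)\big)&\le(1-ch)W_F(\theta,\phi).
\end{align*}
\end{lemma}

\begin{proof}
If $\nabla V$ is $L$-Lipschitz, then
$V(a+b)\le V(a)+\langle\nabla V(a),b\rangle+L|b|^2/2$. For $V\ge0$, the choice
$b=-\nabla V(a)/L$ gives $|\nabla V|^2\le2LV$. So $\sqrt{V+\delta}$ is Lipschitz
uniformly in $\delta>0$, which proves the first claim. By (A),
$|f(\theta,\lambda(\theta))|\le C|\theta-\theta^*|$ and
$|g(\theta,\phi)|\le C|e|$. Thus the same inequality shows that each step
multiplies the corresponding $V$ by at most $1-ch+Ch^2$. Now take square roots.
\end{proof}

For a rough map $\lambda$, the function $(\phi-\lambda(\theta))^2$ does not have
a Lipschitz gradient. The next lemma shows that our examples satisfy (VF)
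nonetheless. It uses the regularized distance of \cite{Lieb85}.

\begin{lemma}\label{lem:reg}
If $\lambda:\R\to\R$ is $L$-Lipschitz for some $L>0$, then
$g(\theta,\phi)=\lambda(\theta)-\phi$ satisfies (VF).
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth probability density supported in $|v|\le1/(2L)$, and put
$\Lambda(\theta,\rho)=\int\lambda(\theta-\rho v)\chi(v)\,dv$. Then
$\Lambda(\theta,0)=\lambda(\theta)$, and $\Lambda$ is $L$-Lipschitz in $\theta$
and $\frac12$-Lipschitz in $\rho$. For $\rho\ne0$ it is smooth. Each of its
first derivatives has the form
$|\rho|^{-1}\int\lambda'(x)\tilde\chi((\theta-x)/\rho)\,dx$ with $\tilde\chi$
smooth and compactly supported. So its second derivatives are bounded by
$C/|\rho|$.

The map $\rho\mapsto\rho+\Lambda(\theta,\rho)$ has slopes in $[\frac12,\frac32]$.
Hence the equation $\phi=\rho+\Lambda(\theta,\rho)$ defines a Lipschitz function
$\rho(\theta,\phi)$ that vanishes exactly on the graph of $\lambda$. Off the
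graph, $e/\rho\in[\frac12,\frac32]$. There, implicit differentiation gives
$\partial_\phi\rho\ge\frac23$ and bounds the second derivatives of $\rho$ by
$C/|\rho|$.

Take $V_F=\rho^2$. It is comparable to $e^2$, and
$g\,\partial_\phi V_F\le-\frac89e^2$. It is $C^1$ with $|\nabla V_F|\le C|\rho|$,
and its Hessian is bounded off the graph. If the segment between two points
misses the graph, the Hessian bound gives the Lipschitz inequality for
$\nabla V_F$. Otherwise, both gradients are at most $C$ times the length of the
segment, and the inequality holds again.
\end{proof}

\subsection{Locating an Unknown Constant}

Given $\gamma>0$ and $\nu\in[0,\frac12)$, we consider two schemes for generating
a number $X$ and readings $X_1,X_2,\ldots$ of it. Each has an exponent $b$.
\begin{enumerate}
\item[(R)] $X$ is uniform on $[0,1)$, and $X_t$ is $X$ rounded down to
$\lceil\gamma\log_2t\rceil$ binary digits, so that $|X_t-X|\le t^{-\gamma}$.
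Here $b=2\gamma$.
\item[(G)] $X$ is standard normal, and the errors $X_t-X$ are $N(0,t^{2\nu})$,
independent of each other and of $X$. Here $b=1-2\nu$.
\end{enumerate}
Let $Y$ be a random element independent of $(X,X_1,X_2,\ldots)$. Call a quantity
\emph{known at time $t$} if it is a measurable function of $(Y,X_1,\ldots,X_t)$.

\begin{lemma}\label{lem:hide}
In either scheme the following hold.
\begin{enumerate}
\item If a finite union $A$ of intervals is known at time $t$, and $|A|\le a$
for a constant $a\geq 0$, then $P(X\in A)\le Cat^{b/2}$.
\item If $\hat X_t$ is known at time $t$ for each $t$, then
$P\{|\hat X_t-X|^2=o(t^{-b})\}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(Y,X_1,\ldots,X_t)$. In (R), $X$ is then uniform on an interval of
length at least $t^{-\gamma}/2$. In (G), it is normal with inverse variance
$1+\sum_{i\le t}i^{-2\nu}\le Ct^b$. In both cases its density is at most
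$Ct^{b/2}$, which proves Item 1. By Fatou's lemma, the probability in Item 2 is
at most $\liminf_tP\{|\hat X_t-X|\le\delta t^{-b/2}\}\le2C\delta$ for every
$\delta>0$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Main Theorems}

Fix $\gamma_S,\gamma_F>0$ and $\nu_S,\nu_F\in[0,\frac12)$, and put
$u_t=(|\theta_t-\theta^*|^2+|e_t|^2)^{1/2}$. We use the error model of
\cite[Theorem 6]{V26}:
\begin{enumerate}
\item[(N1)] $|x_t|\le Ct^{-\gamma_S}(1+u_t)$ and
$|w_t|\le Ct^{-\gamma_F}(1+u_t)$.
\item[(N2)] $E_t|\xi_{t+1}|^2\le Ct^{2\nu_S}(1+u_t^2)$ and
$E_t|\zeta_{t+1}|^2\le Ct^{2\nu_F}(1+u_t^2)$.
\end{enumerate}
An unbiased measurement is covered by taking its exponent $\gamma$ equal to $1$.
A \emph{problem} is a system together with a mechanism that generates the
errors. Let $\Pc_s$ be the class of problems satisfying (A), (VS), (VF),
(H$_s$), (N1) and (N2). Thus $\Pc_1$ is the class studied in \cite{V26}. Define
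\begin{gather*}
q_S=1-2\nu_S,\qquad q_F=1-2\nu_F,\\
p_S=\min\{2\gamma_S,q_S\},\qquad p_F=\min\{2\gamma_F,q_F\},\qquad
p=\min\{p_S,p_F\},
\end{gather*}
and
\begin{equation}\label{eq:kappa}
\bar\kappa_s=\frac{s(2q_F+p_S)}{2s+1},\qquad
\kappa_s=\min\{p_F,\bar\kappa_s\},\qquad
\kT=\min\Big\{p_F,\ q_S,\ \frac{q_F+p_S}{2}\Big\}.
\end{equation}
Replacing $p_S$ by $p$ changes neither $\kappa_s$ nor $\kT$, since if
$p_S\ge p_F$ both equal $p_F$ either way. It follows that
$p\le\kT\le\kappa_1\le\kappa_s\le p_F$.

The lower bounds are stated for $d=l=1$. They extend to all dimensions by adding
noiseless coordinates with $f_i=-\theta_i$ and $g_i=-\phi_i$. The probabilities
in them include the random choice of the problem.

\begin{theorem}\label{thm:1}
Let $s\ge1$.
\begin{enumerate}
\item There is a random problem in $\Pc_s$, with $f=\theta^*-\theta$,
$g=\lambda(\theta)-\phi$, and independent centered Gaussian errors in the fast
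measurement, such that every algorithm satisfies
\begin{equation}\label{eq:main}
P\big\{\theta_t\to\theta^*\ \text{ and }\
|e_t|^2=o\big(t^{-\bar\kappa_s}(\log t)^{-10}\big)\big\}=0 .
\end{equation}
\item There is a random affine problem on which every algorithm satisfies
$P\{|\theta_t-\theta^*|^2=o(t^{-p})\}=0$, and one on which every algorithm
satisfies $P\{|e_t|^2=o(t^{-p_F})\}=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
There are deterministic algorithms, depending only on $s$, the dimensions and
the four noise exponents, with the following properties.
\begin{enumerate}
\item On every problem in $\Pc_s$, the first satisfies almost surely
\[
|\theta_t-\theta^*|^2=\Ot(t^{-p}),\qquad |e_t|^2=\Ot(t^{-\kappa_s}).
\]
\item On every problem in $\Pc_1$, the second satisfies almost surely
\[
|\theta_t-\theta^*|^2=\Ot(t^{-p}),\qquad
\frac1t\sum_{i\le t}|e_i|^2=\Ot(t^{-p_F}).
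\]
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item Item 2 of Theorem \ref{thm:1} is the usual limit on estimating a constant.
The new obstruction is Item 1. With unbiased fast measurements, it is the
stronger restriction on $e_t$ exactly when $sp_S<q_F$. Thus no finite degree of
smoothness removes it for all error models.
\item Knowing the constants of the problem does not help. Indeed,
\eqref{eq:main} is preserved by conditioning on an event of positive
probability, such as a bound on $|\theta^*|$ and on the H\"older norm of
$\lambda$.
\item By Item 2 of Theorem \ref{thm:2}, a bound on a sum of squared fast errors
can have a better exponent than any bound that holds at all large times.
\end{itemize}

We now turn to TTSSA. For $0<\Delta<q_F$, put
\[
\eta_S(\Delta)=\min\{p,\ q_F-\Delta\},\qquad
\eta_F(\Delta)=\min\{p_F,\ q_S,\ q_F-2\Delta,\ p+2\Delta\}.
\]

\begin{theorem}\label{thm:3}
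Run \eqref{eq:ttssa} from a fixed initial point with $\alpha_t=(\log t)/t$ and
$\beta_t=t^{-(1-\Delta)}$, where $0<\Delta<q_F$. On every problem in $\Pc_1$,
almost surely, $|\theta_t-\theta^*|^2=o(t^{-\eta})$ for all
$\eta<\eta_S(\Delta)$, and $|e_t|^2=o(t^{-\eta})$ for all $\eta<\eta_F(\Delta)$.
\end{theorem}

\begin{theorem}\label{thm:4}
Consider \eqref{eq:ttssa} with any step size rule. Suppose that either
\begin{enumerate}
\item $\eta>\min\{q_S,(q_F+p_S)/2\}$, or
\item $\beta_t=\Theta(t^{-(1-\Delta)})$ with $\Delta\ge0$, and
$\eta>\min\{q_F-2\Delta,\ p_S+2\Delta\}$.
\end{enumerate}
Then there is a random problem with $f=\theta^*-\theta$ and $g=\theta-\phi$,
whose errors satisfy (N1) and (N2) and may depend on the rule, such that
\[
P\big\{\theta_t\to\theta^*\ \text{ and }\ |e_t|^2=o(t^{-\eta})\big\}=0 .
\]
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item The factor $\log t$ spares us a problem-dependent lower bound on
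$t\alpha_t$.
\item Theorem \ref{thm:4} and Item 2 of Theorem \ref{thm:1} show that
$\eta_F(\Delta)$ is exact. If $2\gamma_S<\min\{p_F,q_S\}$, then $\kT>p$, and
reaching $\kT$ requires $\Delta\ge(\kT-p)/2$. In this regime the nearly equal
step sizes used in \cite{V26} are not optimal.
\item If $q_F/2<\Delta<q_F$, the slow iterate still converges at a polynomial
rate. Yet Theorem \ref{thm:4}, applied with a negative $\eta$, shows that the
fast iterate can be unbounded almost surely.
\item We do not prove that the term $q_F-\Delta$ in $\eta_S(\Delta)$ is needed
for a fixed $\Delta$. Its mean-square counterpart for $\nu_F=0$ is known to be
needed \cite{HLZ24,SA26}. This term does not affect the optimal exponents.
\end{itemize}

\begin{definition}
An algorithm \emph{attains} $(\eta_1,\eta_2)\in[0,\infty)^2$ on $\Pc_s$ if
$|\theta_t-\theta^*|^2=o(t^{-\eta_1})$ and $|e_t|^2=o(t^{-\eta_2})$ almost
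surely, on every problem in $\Pc_s$.
\end{definition}

\begin{corollary}
For all $s,d,l\ge1$, the closure of the set of pairs attained on $\Pc_s$ is
$[0,p]\times[0,\kappa_s]$ for arbitrary algorithms, and $[0,p]\times[0,\kT]$ for
TTSSA with arbitrary step size rules.
\end{corollary}

\begin{proof}
By Fubini's theorem, Theorems \ref{thm:1} and \ref{thm:4} exclude all pairs
outside these rectangles. Theorem \ref{thm:2} fills the first rectangle. For the
second, apply Theorem \ref{thm:3} with $\Delta=(q_F-p)/4$ if $p<q_F$, and with
arbitrarily small $\Delta$ if $p=q_F$.
\end{proof}

\subsection{Proofs of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:1}}

\textbf{Step 1: The problem.}
Let $\theta^*=X$ and $y_{t+1}=X_t-\theta_t$. Here we use whichever of the schemes
(R) and (G), with parameters $\gamma_S$ and $\nu_S$, has $b=p_S$.

Choose a smooth function $\psi:\R\to[0,1]$ that equals $1$ on
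$[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $j\ge1$ and integers
$|k|\le2^j$, put
\[
h_j=2^{-j\bar\kappa_s/(2s)},\qquad a_j=j^{-3}h_j^s,\qquad r_j=j^{-5}h_j^s,\qquad
\psi_{jk}(\theta)=\psi(\theta/h_j-k).
\]
Since $q_F,p_S\le1$, we have $2^{-j/2}\le h_j\le1$. Define
\[
\lambda=\sum_{j\ge1}\lambda_j,\qquad
\lambda_j=a_j\sum_{|k|\le2^j}\sigma_{jk}\psi_{jk},\qquad
z_{t+1}=\lambda(\theta_t)-\phi_t+t^{\nu_F}G_t .
\]
The variables $\sigma_{jk}$ and $G_t$ are standard normal, and are independent
of each other, of the seed, and of $(X,X_1,X_2,\ldots)$.

Almost surely, $\max_k|\sigma_{jk}|\le j$ for large $j$. At each point, at most
two of the functions $\psi_{jk}$ with a given $j$ are nonzero. Therefore
$|\lambda_j^{(n)}|\le Cj^{-2}h_j^{s-n}$ for $0\le n\le m$, and
\[
|\lambda_j^{(m-1)}(\theta)-\lambda_j^{(m-1)}(\theta')|
\le Cj^{-2}h_j^{s-m+1}\min\Big\{1,\frac{|\theta-\theta'|}{h_j}\Big\}
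\le Cj^{-2}|\theta-\theta'|^{s-m+1}.
\]
Summing over $j$ shows that $\lambda$ is globally Lipschitz and satisfies
(H$_s$). Assumption (VS) holds with $V_S=(\theta-\theta^*)^2$, and (VF) holds by
Lemma \ref{lem:reg}. For fixed $(\theta^*,\lambda)$, the errors satisfy (N1) and
(N2). So the problem belongs to $\Pc_s$ almost surely.

Fix an algorithm, let $\mathcal E$ be the event in \eqref{eq:main}, and let
$J_j=\{t:2^j\le t<2^{j+1}\}$. On $\mathcal E$,
\begin{equation}\label{eq:tube}
|e_t|\le r_j\quad\text{for all $t\in J_j$ and all large $j$}.
\end{equation}

\textbf{Step 2: On $\mathcal E$, the algorithm eventually visits only well
measured places.}
The information collected about $\sigma_{jk}$ before time $t$ is
\[
I_{jk}(t)=a_j^2\sum_{i<t}i^{-2\nu_F}\psi_{jk}(\theta_i)^2 .
\]
For $t\in J_j$, let $k(t)=\lfloor\theta_t/h_j+\frac12\rfloor$. Call $t$
\emph{exposed} if $|k(t)|\le2^j$ and $I_{j,k(t)}(t)\le1$. Let $\tau_j$ be the
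first exposed time in $J_j$, with $\tau_j=\infty$ if there is none.

Fix $t\in J_j$ and $|k|\le2^j$. Let $\mathcal H$ be generated by the seed, $X$
and all its readings, the measurements $z_2,\ldots,z_t$, and all coefficients
other than $\sigma_{jk}$. The iterates up to time $t$ are
$\mathcal H$-measurable, and so is the function
$\lambda^\circ=\lambda-a_j\sigma_{jk}\psi_{jk}$. By Bayes' formula, the density
of $\sigma_{jk}$ given $\mathcal H$ is proportional to
\[
\exp\Big(-\frac{\sigma^2}{2}-\sum_{i<t}
\frac{\big(z_{i+1}+\phi_i-\lambda^\circ(\theta_i)-a_j\sigma\psi_{jk}(\theta_i)\big)^2}
{2\,i^{2\nu_F}}\Big).
\]
This is a normal density with variance $1/(1+I_{jk}(t))$. On the event
$\{\tau_j=t,\ k(t)=k\}\in\mathcal H$, it is bounded by $1$, and
$e_t=\phi_t-\lambda^\circ(\theta_t)-a_j\sigma_{jk}$. On this event, therefore,
$P(|e_t|\le r_j\mid\mathcal H)\le2r_j/a_j$. Summing over these disjoint events
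gives
\[
P\{\tau_j<\infty,\ |e_{\tau_j}|\le r_j\}\le2j^{-2}.
\]
By \eqref{eq:tube} and the Borel--Cantelli lemma, almost every path in
$\mathcal E$ has only finitely many exposed times. On $\mathcal E$ the sequence
$\theta_t$ is bounded, so $|k(t)|\le2^j$ eventually. Hence, almost surely on
$\mathcal E$,
\begin{equation}\label{eq:crowd}
I_{j,k(t)}(t)>1\quad\text{for all $t\in J_j$ and all large $j$}.
\end{equation}

\textbf{Step 3: The solution is far from the well measured places, relative to
their size.}
Let $\U_j$ be the union of the intervals $((k-1)h_j,(k+1)h_j)$ over those $k$
for which $I_{jk}(2^{j+1})>1$. Since $\sum_k\psi_{jk}^2\le2$, the number of such
$k$ is at most $\sum_kI_{jk}(2^{j+1})\le Ca_j^22^{jq_F}$. Enlarge each connected
component $Q$ of $\U_j$ to $\{\theta:\operatorname{dist}(\theta,Q)\le j^2|Q|\}$,
and call the union of the enlarged components $\widehat\U_j$. Then
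\[
|\widehat\U_j|\le3j^2|\U_j|\le Cj^2h_ja_j^22^{jq_F}
=Cj^{-4}h_j^{2s+1}2^{jq_F}=Cj^{-4}2^{-jp_S/2},
\]
where $C$ is not random, and the last equality is the definition of
$\bar\kappa_s$.

Let $Y$ consist of the seed, the coefficients $\sigma_{jk}$ and the variables
$G_t$. The number $X$ affects the run only through its readings. So
$\widehat\U_j$ is known at time $2^{j+1}$, and Lemma \ref{lem:hide} gives
$P(\theta^*\in\widehat\U_j)\le Cj^{-4}$. Thus almost surely, for all large $j$,
\begin{equation}\label{eq:far}
\operatorname{dist}(\theta^*,Q)>j^2|Q|\quad
\text{for every component $Q$ of $\U_j$}.
\end{equation}
The same lemma with $a=0$ shows that almost surely $\theta_t\ne\theta^*$ for all
$t$.

\textbf{Step 4: The algorithm cannot approach the solution.}
Suppose that a path in $\mathcal E$ has all the properties found in Steps 2 and
3. Put $D_j=\min_{i<2^j}|\theta_i-\theta^*|>0$. Let $j$ be large and $t\in J_j$.
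By \eqref{eq:crowd}, the interval with index $k(t)$ lies in $\U_j$, and it
contains both $\theta_t$ and some earlier iterate. So no component of $\U_j$ is
visited for the first time during $J_j$.

Consequently, the component $Q$ that contains $\theta_t$ also contains some
$\theta_i$ with $i<2^j$. By \eqref{eq:far},
\[
D_j\le|\theta_t-\theta^*|+|Q|\le(1+j^{-2})|\theta_t-\theta^*| .
\]
As this holds for all $t\in J_j$, we get $D_{j+1}\ge D_j/(1+j^{-2})$. The product
$\prod_j(1+j^{-2})$ is finite, so $\inf_jD_j>0$. This contradicts
$\theta_t\to\theta^*$. Hence $P(\mathcal E)=0$, which is Item 1.

\textbf{Step 5: Item 2.}
Take $f=X-\theta$ and $g=-\phi$, with the slow measurement of Step 1 and an exact
fast measurement. By Lemma \ref{lem:hide}, the event
$|\theta_t-\theta^*|^2=o(t^{-p_S})$ has probability zero. Next take
$f=\phi-\theta$ and $g=X-\phi$, so that $\lambda\equiv\theta^*=X$. Let the slow
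measurement be exact, and let $z_{t+1}=X_t-\phi_t$, using the scheme with
parameters $\gamma_F,\nu_F$ that has $b=p_F$. By Lemma \ref{lem:hide}, almost
surely neither squared error is $o(t^{-p_F})$. \qed

\subsubsection{Proof of Theorem \ref{thm:2}}

\textbf{Step 1: The first algorithm.}
Write $\kappa=\kappa_s$. The algorithm works in epochs $k=1,2,\ldots$. In epoch
$k$, an \emph{$n$-estimate} of $f$ or $g$ at a point is obtained by staying at
that point for $2k^2+1$ consecutive groups of $n$ measurements, and taking the
coordinatewise median of the group means. Put
\[
n_k=\lceil2^{k(1-q_F+\kappa)}\rceil,\qquad N_k=\lceil2^{k(q_F-\kappa)}\rceil,
\qquad \ell=k+N_k .
\]
The \emph{corrector} at a given $\theta$ repeats $k^3$ times the update
$\phi\leftarrow\phi+\hat g/k$, where $\hat g$ is a new $n_k$-estimate of $g$ at
the current point $(\theta,\phi)$.

Choose nodes $0=\tau_0<\cdots<\tau_\ell=1$ with $\tau_i-\tau_{i-1}$ proportional
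to $2^{\min\{i,k\}}$. Consecutive gaps have ratio $1$ or $2$, and
\begin{equation}\label{eq:gaps}
\tau_i-\tau_{i-1}\le\min\{1/N_k,\ 2^{i-k}\}.
\end{equation}
Epoch $k$ consists of $k^3$ \emph{moves}. The very first move starts at the
origin, and each later one starts where its predecessor ended. A move from
$(\theta^0,\phi^0)$ is as follows.
\begin{enumerate}
\item Form a $2^k$-estimate $\hat f$ at $(\theta^0,\phi^0)$. Put $v=\hat f/k$
and $\theta^i=\theta^0+\tau_iv$.
\item For $i=1,\ldots,\ell$, form a prediction of $\lambda(\theta^i)$. If $i<m$,
it is $\phi^{i-1}$. If $i\ge m$, it is the value at $\tau_i$ of the polynomial of
degree less than $m$ through the points $(\tau_j,\phi^j)$, $i-m\le j<i$. Run the
corrector at $\theta^i$ from this prediction, and call the result $\phi^i$.
\item End at $(\theta^\ell,\phi^\ell)$.
\end{enumerate}
We have $n_k\le2^k$ and $n_kN_k\le4\cdot2^k$. So the length of epoch $k$ is a
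deterministic number between $2^k$ and $Ck^92^k$, and every time $t$ in it
satisfies
\begin{equation}\label{eq:time}
2^{k-1}\le t\le Ck^92^k .
\end{equation}

\textbf{Step 2: Accuracy of the estimates.}
Put $\delta_k=k^52^{-kp/2}$ and $r_k=k^52^{-k\kappa/2}\le\delta_k$. We claim that
almost surely, for all large $k$, every estimate in epoch $k$ satisfies
\begin{equation}\label{eq:est}
|\hat f-f|\le C\delta_k(1+u),\qquad|\hat g-g|\le Cr_k(1+u),
\end{equation}
where $u$ is the value of $u_t$ at the point in question.

By (N1) and \eqref{eq:time}, the bias terms obey these bounds. By (N2) and
\eqref{eq:time}, the average of the martingale terms in a group has conditional
second moment at most $Ck^92^{2k\nu}(1+u^2)/n$, with $\nu=\nu_S$ or $\nu_F$.
This is at most $C\delta_k^2(1+u^2)$ for $f$ and $Cr_k^2(1+u^2)$ for $g$. By
Chebyshev's inequality, for a suitable $C$, a group mean violates \eqref{eq:est}
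with probability at most $1/16$, given the past. So a majority of the groups do
so with probability at most $2^{2k^2+1}16^{-k^2-1}\le4^{-k^2}$. If they do not,
the median satisfies \eqref{eq:est} with a larger $C$. There are at most
$Ck^92^k$ estimates in the epoch, and the Borel--Cantelli lemma proves the claim.

The rest of the argument is pathwise, and $k$ is assumed to be large.

\textbf{Step 3: The corrector.}
Let $H=1+|\theta-\theta^*|$. By Lemma \ref{lem:W} and \eqref{eq:est}, one update
replaces $W=W_F(\theta,\phi)$ by at most
\[
\Big(1-\frac ck\Big)W+\frac{Cr_k}{k}(H+W)
\le\Big(1-\frac{c}{2k}\Big)W+\frac{Cr_kH}{k}.
\]
Also $(1-c/(2k))^{k^3}\le r_k$. So, if the corrector starts with a fast error of
norm $\varepsilon$, then
\begin{equation}\label{eq:corr}
|e|\le C(\varepsilon+r_kH)\ \text{ throughout},\qquad
|e|\le Cr_k(\varepsilon+H)\ \text{ at the end}.
\end{equation}

\textbf{Step 4: The slow error.}
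In a given move, put $\varepsilon_i=|\phi^i-\lambda(\theta^i)|$ and
$R=1+|\theta^0-\theta^*|+\varepsilon_0$. Then $|v|\le CR/k$, so $H\le2R$ at all
nodes. Each prediction is a linear combination of at most $m$ earlier values
$\phi^j$, with weights that sum to one. The weights are bounded in terms of $m$,
because the ratios of consecutive gaps are bounded. So the error of the
prediction at node $i$ is at most
\begin{equation}\label{eq:pred}
C\max_{j<i}\varepsilon_j+\omega_i,
\end{equation}
where $\omega_i$ is the error that would result from using the exact values
$\lambda(\theta^j)$. Since $\lambda$ is Lipschitz, $\omega_i\le C|v|$. Starting
from $\varepsilon_0\le R$, induction with \eqref{eq:corr} and \eqref{eq:pred}
gives
\begin{equation}\label{eq:nodes}
\varepsilon_i\le Cr_kR\le R,\qquad1\le i\le\ell .
\end{equation}
Let $Z=W_S(\theta^0)+\varepsilon_0$, so that $R\le1+CZ$, and let $Z'$ be the same
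quantity for the next move. Lemma \ref{lem:W}, \eqref{eq:est} and
\eqref{eq:nodes} give
\[
Z'\le\Big(1-\frac ck\Big)W_S(\theta^0)+\frac Ck\,\varepsilon_0+C\delta_kR
\le\Big(1-\frac{c}{2k}\Big)Z+C\delta_k .
\]
A whole epoch thus replaces $Z$ by at most $e^{-ck^2/2}Z+Ck\delta_k$. It follows
that $Z=O(k\delta_k)$ at the end of epoch $k$, and then also throughout epoch
$k$. Consequently $R\le2$ eventually, and $|v|\le C(Z+\delta_kR)/k=O(\delta_k)$.
Every $\theta_t$ in the epoch is therefore within $O(k\delta_k)$ of $\theta^*$.
By \eqref{eq:time}, this is the claimed slow rate.

\textbf{Step 5: The fast error.}
Applying \eqref{eq:nodes} to the current move and to its predecessor gives
$\varepsilon_i=O(r_k)$ for all $i\ge0$. For $i<m$, \eqref{eq:gaps} gives
$\omega_i=O(2^{-k})=O(r_k)$. For $i\ge m$, the $m+1$ nodes involved span at most
$m/N_k$. On this span, by (H$_s$), the function
$\tau\mapsto\lambda(\theta^0+\tau v)$ is within $C(|v|/N_k)^s$ of a Taylor
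polynomial of degree less than $m$. The prediction reproduces such polynomials
and has bounded weights. Hence
\[
\omega_i=O\big((\delta_k/N_k)^s\big)
=O\big(k^{5s}2^{-ks(p/2+q_F-\kappa)}\big)=O\big(k^{5s}2^{-k\kappa/2}\big),
\]
because $(2s+1)\kappa\le s(2q_F+p)$. By \eqref{eq:pred} and \eqref{eq:corr}, the
fast error obeys the same bound at every time in the epoch. Together with
\eqref{eq:time}, this proves Item 1.

\textbf{Step 6: The second algorithm.}
We change only the way in which a move is completed. After computing $v$, jump
directly to $\theta^0+v$. Starting from $\phi^0$, run the corrector there $k+1$
times in succession. In run $i=0,\ldots,k$, replace $\kappa$ by
$\kappa^{(i)}=p+(p_F-p)i/k$ in the definition of $n_k$.

The bound \eqref{eq:time} still holds. Steps 2 and 3 apply to run $i$, with $r_k$
replaced by $r^{(i)}=k^52^{-k\kappa^{(i)}/2}\le\delta_k$. As in \eqref{eq:nodes},
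run $i$ ends with an error of at most $Cr^{(i)}R$. So the conclusions of Step 4
are unchanged.

Run $0$ starts with error $O(\delta_k)=O(r^{(0)})$, and
$r^{(i-1)}\le\sqrt2\,r^{(i)}$. By \eqref{eq:corr}, the error is $O(r^{(i)})$
throughout run $i$. Up to powers of $k$, this run lasts
$2^{k(1-q_F+\kappa^{(i)})}$ steps, and so contributes at most $2^{k(1-q_F)}$ to
$\sum_t|e_t|^2$. The estimate of $f$ is made at a point with error $O(r^{(k)})$,
and contributes at most $2^{k(1-p_F)}$, again up to powers of $k$. Since
$p_F\le q_F\le1$, summing over runs, moves and epochs proves Item 2. \qed

\subsubsection{Proof of Theorem \ref{thm:3}}

\textbf{Step 1: Pathwise inequalities.}
Following the idea of \cite{Chandak25}, we subtract averaged noise, here from
both iterates. Let $U_1=0$, $U_1'=0$ and
\[
U_{t+1}=(1-\alpha_t)U_t+\alpha_t\xi_{t+1},\qquad
U'_{t+1}=(1-\beta_t)U'_t+\beta_t\zeta_{t+1}.
\]
Then $\tilde\theta_t=\theta_t-U_t$ and $\tilde\phi_t=\phi_t-U'_t$ satisfy
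\[
\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t[f(\theta_t,\phi_t)+x_t+U_t],\qquad
\tilde\phi_{t+1}=\tilde\phi_t+\beta_t[g(\theta_t,\phi_t)+w_t+U'_t].
\]
Put $S_t=W_S(\tilde\theta_t)$, $F_t=W_F(\tilde\theta_t,\tilde\phi_t)$ and
$n_t=|U_t|+|U'_t|$, so that $u_t\le C(S_t+F_t+n_t)$. The ratio
$\epsilon_t=\alpha_t/\beta_t$ eventually decreases to zero.

Replacing the arguments of $f$ and $g$ by $(\tilde\theta_t,\tilde\phi_t)$ changes
their values by at most $Cn_t$. Replacing $\tilde\phi_t$ by
$\lambda(\tilde\theta_t)$ in $f$ costs a further $CF_t$. Moreover,
$|\tilde\theta_{t+1}-\tilde\theta_t|\le C\alpha_t(S_t+F_t+n_t+t^{-\gamma_S})$.
Now apply Lemma \ref{lem:W} and (N1), and absorb the terms $o(\alpha_t)S_t$ and
$o(\beta_t)F_t$ into the respective contractions. After a deterministic time,
\begin{align}
S_{t+1}&\le(1-c\alpha_t)S_t+C\alpha_t[F_t+n_t+t^{-\gamma_S}],\label{eq:S}\\
F_{t+1}&\le(1-c\beta_t)F_t
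+C\beta_t[n_t+t^{-\gamma_F}(1+S_t)+\epsilon_t(S_t+t^{-\gamma_S})].\label{eq:F}
\end{align}
With these values of $c$ and $C$, let $Z_t=S_t+(2C/c)\epsilon_tF_t$. In the
recursion for $Z_t$, the contraction in \eqref{eq:F} contributes
$-2C\alpha_tF_t$, which outweighs the term $C\alpha_tF_t$ in \eqref{eq:S}. The
terms of \eqref{eq:F} that contain $S_t$ contribute $o(\alpha_t)S_t$. Hence, with
new constants and for large $t$,
\begin{equation}\label{eq:Z}
Z_{t+1}\le(1-c\alpha_t)Z_t+C\alpha_t(n_t+t^{-p/2}).
\end{equation}

\textbf{Step 2: Second moments.}
Let $\|\cdot\|$ denote the $L^2$ norm, and put $\mu_t=1+\max_{i\le t}\|u_i\|$.
This is finite for each $t$, by (A), (N1) and (N2). We have
\begin{equation}\label{eq:U}
\begin{split}
E_t|U_{t+1}|^2&\le(1-\alpha_t)|U_t|^2+C\alpha_t^2t^{2\nu_S}(1+u_t^2),\\
E_t|U'_{t+1}|^2&\le(1-\beta_t)|U'_t|^2+C\beta_t^2t^{2\nu_F}(1+u_t^2).
\end{split}
\end{equation}
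Fix $0<\eta'<\eta_S(\Delta)$. Both $\alpha_tt^{2\nu_S}$ and $\beta_tt^{2\nu_F}$
are $O(t^{-\eta'})$. So Lemma \ref{lem:comp} gives
$\|n_t\|\le Ct^{-\eta'/2}\mu_t$. Taking $L^2$ norms in \eqref{eq:Z} and then in
\eqref{eq:F}, and using Lemma \ref{lem:comp} each time, gives the same bound for
$\|Z_t\|$ and $\|F_t\|$, and hence for $\|u_t\|$. In particular
$\|u_t\|\le\mu_t/2$ for large $t$. Therefore $\mu_t$ is bounded, and
$En_t=O(t^{-\eta'/2})$.

\textbf{Step 3: Almost sure rates.}
Multiply \eqref{eq:U} by $(t+1)^\eta$. For any real $\eta$ and large $t$, both
$(t+1)^\eta(1-\alpha_t)$ and $(t+1)^\eta(1-\beta_t)$ are at most $t^\eta$. Since
$\sup_tEu_t^2<\infty$, the Robbins--Siegmund theorem gives, almost surely,
\begin{equation}\label{eq:Uas}
|U_t|^2=O(t^{-\eta})\ \text{ for }\eta<q_S,\qquad
|U'_t|^2=O(t^{-\eta})\ \text{ for }\eta<q_F-2\Delta .
\end{equation}
Next let $\eta<\eta'$. The series $\sum_tt^{\eta/2}\alpha_t(n_t+t^{-p/2})$ has
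finite expectation, and so converges almost surely. Multiplying \eqref{eq:Z} by
$(t+1)^{\eta/2}$ shows that $t^{\eta/2}Z_t$ is bounded. Since
$|\theta_t-\theta^*|\le CZ_t+|U_t|$, this gives the slow rate.

Finally, by \eqref{eq:Uas} and the bound on $S_t\le Z_t$, the bracket in
\eqref{eq:F} is $O(t^{-\eta/2})$ whenever
\[
\eta<\min\{q_S,\ q_F-2\Delta,\ 2\gamma_F,\ 2\Delta+\eta_S(\Delta)\}=\eta_F(\Delta).
\]
Lemma \ref{lem:comp}, applied on each path, gives the same bound for $F_t$, and
hence for $|e_t|\le C(F_t+n_t)$. As the ranges of $\eta$ are open, $O$ can be
replaced by $o$. \qed

\subsubsection{Proof of Theorem \ref{thm:4}}

Here $e_t=\phi_t-\theta_t$. Let $\mathcal E$ be the event in the theorem, and put
$r_t=t^{-\eta/2}$. We take $\theta^*=X$, and start from the measurements
$y_{t+1}=X_t-\theta_t$ and $z_{t+1}=\theta_t-\phi_t$. To one of them we add
\emph{impulses}, as in the classical example showing that Kolmogorov's variance
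criterion for the strong law is sharp.

Let $\rho_t$ and $\nu$ be the step size and the variance exponent of the chosen
measurement, and put $\pi_t=\min\{1,\rho_t^2t^{2\nu+\eta}\}$. Given the past, the
impulse equals $\pm r_t/\rho_t$ with probability $\pi_t/2$ each, and is zero
otherwise. It has conditional mean zero and conditional variance at most
$t^{2\nu}$. We generate the impulses from independent uniform variables. Together
with the seed, these form the element $Y$ of Lemma \ref{lem:hide}. Thus
$(\theta_t,\phi_t)$ is known at time $t$.

An impulse shifts $e_{t+1}$ by $\pm r_t$, and at least one of the two signs gives
$|e_{t+1}|\ge r_t$. So this inequality has conditional probability at least
$\pi_t/2$. On $\mathcal E$ it holds only finitely often. By the conditional
Borel--Cantelli lemma, $\sum_t\pi_t<\infty$ almost surely on $\mathcal E$. Hence,
almost surely on $\mathcal E$, only finitely many impulses are nonzero, and
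\begin{equation}\label{eq:sum}
\sum_t\rho_t^2t^{2\nu+\eta}<\infty .
\end{equation}

\textbf{Impulses in the slow measurement.}
Suppose $\eta>q_S$, and use scheme (R) with $\gamma=\gamma_S$. Since
$2\nu_S+\eta>1$, \eqref{eq:sum} and the Cauchy--Schwarz inequality give
$\sum_t\alpha_t<\infty$. Put $D_T=\sup_{t\ge T}|\theta_t-\theta^*|$. After the
last impulse, summing the increments of $\theta_t$ up to its limit gives
\[
D_T\le(D_T+T^{-\gamma_S})\sum_{t\ge T}\alpha_t .
\]
Thus $D_T=o(T^{-\gamma_S})$, which has probability zero by Lemma \ref{lem:hide}.

\textbf{Impulses in the fast measurement.}
In the remaining cases, use the scheme with parameters $\gamma_S,\nu_S$ that has
$b=p_S$. If $\beta_t=\Theta(t^{-(1-\Delta)})$ and $\eta>q_F-2\Delta$, then
\eqref{eq:sum} is false, and so $P(\mathcal E)=0$. In the other two cases
$\eta>0$, so $\phi_t\to\theta^*$ on $\mathcal E$. After the last impulse we have
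$\phi_{t+1}-\phi_t=-\beta_te_t$. So, for large $T$,
\[
|\phi_T-\theta^*|^2\le\Big(\sum_{t\ge T}\beta_tr_t\Big)^2 .
\]
If $\beta_t=\Theta(t^{-(1-\Delta)})$ and $\eta>p_S+2\Delta$, the right side is
$O(T^{2\Delta-\eta})=o(T^{-p_S})$. If instead $\beta_t$ is arbitrary and
$2\eta>q_F+p_S$, then by the Cauchy--Schwarz inequality and \eqref{eq:sum}, the
right side is at most
\[
\Big(\sum_{t\ge T}\beta_t^2t^{2\nu_F+\eta}\Big)
\Big(\sum_{t\ge T}t^{-2\nu_F-2\eta}\Big)=o(T^{q_F-2\eta})=o(T^{-p_S}).
\]
In both cases Lemma \ref{lem:hide} gives $P(\mathcal E)=0$. \qed

\section{Conclusions}

We have found how far the exponents in \cite{V26} can be raised. For the slow
error, the two bias exponents can be doubled, nothing more is possible, and TTSSA
is optimal. The fast error can decay more quickly, up to the exponent $\kT$ for
TTSSA and $\kappa_s$ for general algorithms. The second limit arises because an
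algorithm that is still uncertain about $\theta^*$ has to keep moving, and has to
measure $\lambda$ wherever it goes.

Two questions remain. Our upper and lower bounds for general algorithms differ by
powers of $\log t$, and the correct powers are unknown. Also, the algorithms of
Theorem \ref{thm:2} use the smoothness and the noise exponents. It would be
useful to know whether the same rates can be attained without this information.

\end{document}
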